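# Inference from Order of Magnitude Comparisons of Distance at a Finite Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Davis (1999) studied constraints stating that one distance among $n$ points is smaller than another by a factor of more than $B$. He showed that their consistency can be tested in polynomial time when $B>n$. We ask how far this extends to inference, with premises and conclusion read at the same ratio $B$. In Euclidean space of dimension at least two, we decide inference in polynomial time when $n\ge4$ and $B\ge\lfloor n^2/4\rfloor-1$. The bound is asymptotically sharp: in each such fixed dimension, for integer ratios $2\le B\le n^2/4-n^{1+\epsilon}$, inference is $\forall\mathbb R$-complete, and hence coNP-hard. In the plane, for $2n\le B\le n^{2-\epsilon}$, our algorithm overstates the ratio in a conclusion by a factor of at most $n^2/B$. Unless P = NP, no polynomial-time procedure that accepts all valid inferences improves this to $n^{2-\epsilon}/B$. On the line there is no threshold: inference is coNP-complete for every rational $B\ge3$, however large.

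## 1. Introduction

Order of magnitude reasoning treats a large ratio as though it were infinite. Its rules lose accuracy when they are chained together at a finite ratio (Mavrovouniotis and Stephanopoulos, 1990; Dague, 1993), so it matters how large the ratio must be before fast reasoning is also correct reasoning. For comparisons of distance, Davis (1999) gave an answer. His polynomial-time consistency test is exact as soon as the ratio $B$ exceeds the number $n$ of points. Comparisons with a multiplicative gap also appear in work on ordinal embedding (Alon et al., 2008), which concerns realizing comparisons rather than deducing them.

The examples that motivate Davis's paper are inferences. He decides inference for infinite ratios in his Section 6.2, and consistency for finite ratios in his Section 7. The remaining case, inference at a finite ratio, is not treated there, and we know of no later treatment. We show that it has a threshold of its own, which is quadratic in $n$ and disappears in one dimension.

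Our results are as follows. Throughout, $\epsilon$ is a fixed number between 0 and 1.

1. For $n\ge4$ and $B\ge\lfloor n^2/4\rfloor-1$, the polynomial-time algorithm "infer" decides inference in every Euclidean space of dimension at least two. At every smaller ratio it accepts an invalid inference. (Section 4)

2. In each fixed dimension at least two, inference is $\forall\mathbb R$-complete for integer ratios $2\le B\le n^2/4-n^{1+\epsilon}$. Thus neither the exponent 2 nor the constant $1/4$ can be lowered by any polynomial-time algorithm, unless P = NP. (Section 5.1)

3. In the plane, for $2n\le B\le n^{2-\epsilon}$, the conclusions accepted by infer are correct up to a factor $n^2/B$. Achieving $n^{2-\epsilon}/B$ while accepting all valid inferences is NP-hard. (Section 5.2)

4. On the line, inference is coNP-complete for every rational $B\ge3$. (Section 6.1)

5. In each fixed dimension at least two, consistency with two negated constraints is $\exists\mathbb R$-complete for every rational $B>1$. (Section 6.2)

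In all our hard instances the unnegated constraints pass Davis's test and are consistent at every ratio. The difficulty lies in deciding what follows from them.

Section 2 gives examples and Section 3 gives definitions. Section 7 lists what remains open. The longer proofs are in Appendix A.

## 2. Examples

Write $|ab|$ for the distance from $a$ to $b$, and $ab\ll cd$ for $B|ab|<|cd|$.

**Example 1:** Given $ab\ll xy$ and $bc\ll xy$, **infer** $ac\ll xy$.

This is one of Davis's axioms for infinite ratios. It fails at every finite ratio: put $a,b,c$ at $0,2,4$ and let $|xy|=3B$. So no choice of $B$ makes his inference procedure exact, and a different procedure is needed.

**Example 2:** Given $ew\ll ev$, $le\ll lw$ and $lh\ll lw$, **infer** $he\ll hv$.

This is Davis's second example, with the landmarks abbreviated. Here too we must add two distances, $|hl|$ and $|le|$. However, both lie two steps of "much smaller" below $|hv|$, and the spare step pays for the addition. Theorem 1 will show that the inference is valid for all $B\ge5$.

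**Example 3:** Let $p,q\ge1$. Take a point $d$ and a chain $c=v_0,v_1,\dots,v_{p+q}=z$. Given

$$v_{i-1}v_i\ll zd\quad(1\le i\le p),\qquad v_{i-1}v_i\ll zc\quad(p<i\le p+q),$$

**infer** $v_pz\ll cd$.

Again there is a spare step, but now it must pay for two long sums, whose costs multiply. Place $d,v_0,\dots,v_{p+q}$ in this order on a line. Let $|cd|=Bq$, and give the first $p$ steps of the chain length $q+1$ and the remaining steps length 1. Then $|zc|=pq+p+q$. Every premise reduces to the inequality $B<pq+p+q$, while the conclusion is false. Balancing $p$ and $q$ gives the threshold of this paper.

## 3. Inferences and Cores

A *constraint* $ab\ll cd$ consists of two unordered pairs of symbols, which need not be distinct. Following Davis, we call $ab$ its *short* and $cd$ its *long*. A *system* is a finite set of constraints. Fix $B>1$. A *model* of a system is a map from the symbols to a metric space, not necessarily injective, under which all its constraints hold.

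**Definition 1:** An *inference* is a system $\mathcal S$ together with a conclusion $ab\ll cd$. A *countermodel* is a model of $\mathcal S$ with $B|ab|\ge|cd|$. The inference is *valid* in a space if it has no countermodel there.

We write $n$ for the number of symbols in the inference and $s$ for the number of constraints in $\mathcal S$.

For $\mathcal R\subseteq\mathcal S$, let $H(\mathcal R)$ be the graph on all $n$ symbols whose edges are the shorts of $\mathcal R$. A pair is *connected* in a graph if its two members lie in one component. In particular, a pair $vv$ is always connected.

**Definition 2:** Let $X$ be a set of pairs. Let $\mathcal S_0=\mathcal S$, and let $\mathcal S_{i+1}$ consist of the constraints of $\mathcal S_i$ whose long is connected in $H(\mathcal S_i)+X$. The final value of this decreasing sequence is $\mathrm{core}(\mathcal S,X)$. The system $\mathcal S$ is *reducible* if $\mathrm{core}(\mathcal S,\emptyset)=\emptyset$.

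For $X=\emptyset$ this is the main loop of Davis's algorithm, which reports consistency exactly for the reducible systems. A similar loop is used by Aho, Sagiv, Szymanski, and Ullman (1981).

Every long of $\mathcal K=\mathrm{core}(\mathcal S,X)$ is connected in $H(\mathcal K)+X$. By induction on $i$, every subsystem of $\mathcal S$ with this property is contained in each $\mathcal S_i$, and so in $\mathcal K$. Two facts follow.

- **(F1)** A subsystem of a reducible system is reducible.
- **(F2)** If $\mathcal S$ is reducible and $\mathcal K=\mathrm{core}(\mathcal S,\{cd\})$ is non-empty, then $cd$ is not connected in $H(\mathcal K)$. Otherwise $\mathcal K$ would be contained in $\mathrm{core}(\mathcal S,\emptyset)$.

## 4. Inference at Large Ratios

The algorithm accepts a conclusion for one of three reasons: the premises fail Davis's test, the conclusion is itself a premise, or there is a spare step, as in Examples 2 and 3.

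```
function infer(S : system; ab ≪ cd : constraint) return boolean
1.  if S is not reducible then return true;
2.  if ab ≪ cd belongs to S then return true;
3.  K := core(S, {cd});
    if K is empty then return false;
4.  K' := the constraints of K whose long is connected in H(K);
    if ab is connected in H(K') then return true else return false
end infer
```

Informally, $\mathcal K$ holds the constraints whose longs are bounded in terms of $|cd|$, and $\mathcal K'$ holds those whose longs are already one step below $|cd|$.

A round of Definition 2 takes time $O(n+s)$. The sequence stabilizes once the components stop splitting, which happens within $O(n)$ rounds. The running time is therefore $O(n(n+s))$.

Let

$$\beta(n)=\lfloor n^2/4\rfloor-1,\qquad \lambda=\frac{\lfloor (n-2)^2/4\rfloor}{B-n+2}.$$

**Theorem 1:** Let $n\ge4$ and $B>1$.

(a) If infer returns **false**, the inference has a countermodel in the plane.

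(b) If infer returns **true** and $B\ge n-1$, then every model of $\mathcal S$, in any metric space, satisfies $B|ab|<\max(1,\lambda)\,|cd|$.

(c) If $B\ge\beta(n)$ and $m\ge2$, then infer returns **true** exactly when the inference is valid in $\mathbb R^m$.

See Appendix A for the proof. Above the threshold, then, validity does not depend on $B$, and an inference that is valid in the plane is valid in every metric space.

**Theorem 2:** For every $n\ge4$ there is an inference on $n$ symbols which infer accepts, and which has a countermodel on the line whenever $1<B<\beta(n)$.

**Proof:** Take Example 3 with $p=\lfloor n/2\rfloor-1$ and $q=\lceil n/2\rceil-1$, so that $pq+p+q=\beta(n)$. The countermodel was given there.

The system is reducible. The first group of premises is removed because $d$ is isolated, and then the second is removed because $c$ is isolated. Moreover $\mathcal K=\mathcal S$, and $\mathcal K'$ is the second group, whose shorts connect $v_p$ to $z$. So infer accepts. □

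## 5. Lower Bounds

Theorem 2 limits one algorithm. We now limit all of them.

A *ratio function* is a rational-valued function $B(n)>1$ computable in time polynomial in $n$. The problem $\mathrm{INF}(m,B)$ asks whether a given inference on $n$ symbols is valid in $\mathbb R^m$ at ratio $B(n)$.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP. The complements of these problems form $\forall\mathbb R$.

### 5.1 Exact Inference

**Theorem 3:** Fix $m\ge2$ and $0<\epsilon<1$. Let $B$ be an integer-valued ratio function with $2\le B(n)\le n^2/4-n^{1+\epsilon}$ for all large $n$. Then $\mathrm{INF}(m,B)$ is $\forall\mathbb R$-complete.

The proof, in Appendix A, uses two chains of about $\sqrt B$ points each. Together they can account for all but a fraction $1/B$ of the distance $|ab|$ that a countermodel needs. One further step must supply the rest. That step thereby acquires a lower bound, which can be passed on to any pair among the remaining points.

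The same construction shows, with no complexity assumption, that independence of dimension ends near the same place.

**Corollary 1:** If $B\ge2$ is an integer and $n\ge2\sqrt B+14$, then some inference on $n$ symbols is valid in $\mathbb R^2$ but not in $\mathbb R^3$.

### 5.2 Approximate Inference

A reasoner may be content with conclusions that hold at a somewhat smaller ratio than was asked for.

**Definition 3:** A procedure has *loss* $\mu$ in a space if it accepts every inference valid in that space and, whenever it accepts, all models of the premises in that space satisfy $B|ab|<\mu|cd|$.

For $B\ge2n$ we have $\lambda\le n^2/(2B)$. By Theorem 1, infer therefore has loss $n^2/B$ in the plane throughout the range $2n\le B\le n^2$. This is nearly optimal.

**Theorem 4:** Fix $0<\epsilon<1$. Let $B$ be a ratio function with $n\le B(n)\le n^{2-\epsilon}$ for all large $n$. Unless P = NP, no polynomial-time procedure has loss $n^{2-\epsilon}/B(n)$ in the plane.

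See Appendix A for the proof.

## 6. Problems with No Threshold

### 6.1 The Line

The proof of Theorem 1(a) perturbs the points in two independent directions, one along $ab$ and one along $cd$. On the line these directions coincide, and this changes the complexity.

**Theorem 5:** $\mathrm{INF}(1,B)$ is coNP-complete for every ratio function $B\ge3$. Moreover, from a graph $G$ one can construct in polynomial time a single inference which, for every real $B\ge3$, is valid on the line exactly when $G$ is not 3-colorable.

See Appendix A for the proof. The line is the setting of temporal reasoning, as in Davis's scheduling example.

### 6.2 Two Negations

A consistency test involves no negated constraint, and an inference involves one. For infinite ratios Davis's algorithm handles any number. For finite ratios the limit is one.

**Theorem 6:** Fix $m\ge2$ and any ratio function $B$. It is $\exists\mathbb R$-complete to decide whether a system, together with the negations of two constraints, can be satisfied in $\mathbb R^m$.

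See Appendix A for the proof. Equivalently, it is $\forall\mathbb R$-complete to decide whether a system implies a disjunction of two constraints.

## 7. Conclusions

In fixed dimension at least two, the ratio needed for fast exact reasoning depends on the number of negated constraints. With none, Davis's bound $B>n$ suffices. With one, the threshold is $(1+o(1))\,n^2/4$, unless P = NP. With two, the problem is hard at every ratio. On the line it is hard already with one, at every ratio $B\ge3$.

Two questions remain. We have not classified the ratios between $n^2/4-n^{1+\epsilon}$ and $\beta(n)$, where infer is incorrect but another algorithm might succeed. Also, Theorem 4 uses the topology of the plane, and we do not know the best achievable loss in higher dimensions.

## Appendix A. Proofs

### Proof of Theorem 1

The first lemma is essentially Davis's Lemma 23.

**Lemma 1:** If $\mathcal S$ is not reducible and $B\ge n-1$, then $\mathcal S$ has no model in any metric space.

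**Proof:** Suppose there is a model. Let $\mathcal R=\mathrm{core}(\mathcal S,\emptyset)$, and let $W$ be the total length of a spanning forest of $H(\mathcal R)$. Every long of $\mathcal R$ has length at most $W$. Since $\mathcal R\neq\emptyset$ and longs have positive length, $W>0$. Each of the at most $n-1$ edges of the forest is shorter than $W/B$. Hence $W<(n-1)W/B\le W$, a contradiction. □

**Lemma 2:** Let $n\ge4$ and $B>n-2$. If infer returns **true** in step 4, then every model of $\mathcal S$ satisfies $B|ab|<\lambda|cd|$.

**Proof:** Take a spanning forest $F'$ of $H(\mathcal K')$ and extend it to a spanning forest $F$ of $H(\mathcal K)$. Let $F'$ have $q$ edges and let $F$ have $p+q$. By (F2), $p+q\le n-2$.

In a given model, let $W$ be the total length of $F$ and let $D=|cd|$. The longs of $\mathcal K'$ are connected in $F$, so they have length at most $W$. The longs of $\mathcal K$ are connected in $F+cd$, so they have length at most $W+D$. Summing over the edges of $F$ gives $BW\le qW+p(W+D)$, that is,

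$$W\le\frac{pD}{B-p-q}.$$

If $D=0$, then $W=0$ and all longs of $\mathcal K$ have length 0. This is impossible, because $\mathcal K\ne\emptyset$. So $D>0$, which settles the case where $a$ and $b$ are the same symbol.

Otherwise $a$ and $b$ are joined by a path in $F'$. Each edge of $F'$ is shorter than $W/B$, so

$$B|ab|<qW\le\frac{pq}{B-p-q}\,D\le\lambda D.\qquad\square$$

We turn to countermodels. For the rest of this proof, fix unit vectors $\mathbf e,\mathbf f$ in the plane with $\langle\mathbf e,\mathbf f\rangle=-1/2$. The conclusion is always $ab\ll cd$.

**Lemma 3:** If there is a planar countermodel for the premises $\mathrm{core}(\mathcal S,\{cd\})$, then there is one for $\mathcal S$.

**Proof:** Let $\mathcal S_i$ be the sequence of Definition 2 for $X=\{cd\}$. It suffices to turn a countermodel for $\mathcal S_{i+1}$ into one for $\mathcal S_i$.

Number the components of $H(\mathcal S_i)+cd$, and translate the $j$th by $jt\mathbf e$. As $t\to\infty$, distances within a component are unchanged and all others tend to infinity. The shorts of $\mathcal S_i$, the longs of $\mathcal S_{i+1}$, and $cd$ lie within components. The longs of $\mathcal S_i\setminus\mathcal S_{i+1}$ do not. So for large $t$ all of $\mathcal S_i$ holds, and $B|ab|\ge|cd|$ still holds. □

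The next lemma refines Davis's instantiation of a cluster tree (his Lemma 22) by prescribing the extreme points in two directions.

**Lemma 4:** Let $\mathcal R$ be reducible, and suppose that neither $ab$ nor $cd$ is connected in $H(\mathcal R)$. Then $\mathcal R$ has a planar model $\Delta$ such that, as $v$ ranges over all symbols,

- $g(v)=\langle\Delta(v),\mathbf e\rangle$ has its unique maximum at $c$ and its unique minimum at $d$;
- $h(v)=\langle\Delta(v),\mathbf f\rangle$ has its unique maximum at $b$ and its unique minimum at $a$.

**Proof:** Let $\mathcal R=\mathcal R_0\supseteq\dots\supseteq\mathcal R_r=\emptyset$ be the sequence of Definition 2 for $X=\emptyset$. The partitions into components of the graphs $H(\mathcal R_i)$ refine one another, and the last consists of single symbols.

For each $i$, choose functions $g_i,h_i$ from the symbols to $[0,1]$. Each is to be constant on every component of $H(\mathcal R_i)$ and to take different values on different components. By hypothesis we may require $g_i(c)=h_i(b)=1$ and $g_i(d)=h_i(a)=0$. For $\delta>0$ put

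$$g=\sum_{i=0}^r\delta^ig_i,\qquad h=\sum_{i=0}^r\delta^ih_i.$$

These determine $\Delta$, because $\mathbf e$ and $\mathbf f$ are independent. The extrema are as stated, and they are unique because $g_r$ and $h_r$ are injective.

If $i$ is the first index at which the pair $vw$ is not connected, then $\|\Delta(v)-\Delta(w)\|=\Theta(\delta^i)$ as $\delta\to0$. A constraint of $\mathcal R_i\setminus\mathcal R_{i+1}$ thus has a short of length $O(\delta^{i+1})$ and a long of length $\Omega(\delta^i)$. So $\Delta$ is a model for small $\delta$. □

**Lemma 5:** If infer returns **false**, then there is a planar countermodel for the premises $\mathcal K$.

**Proof:** If $\mathcal K=\emptyset$, put all symbols at one point. Otherwise infer stopped in step 4. Then $\mathcal K$ and $\mathcal K'$ are reducible by (F1), and $cd$ is not connected in $H(\mathcal K)$ by (F2). Also $ab$ is not connected in $H(\mathcal K')$, and the conclusion does not belong to $\mathcal K$.

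*Case A: $ab$ is not connected in $H(\mathcal K)$.* Take a model of $\mathcal K$ from Lemma 4. Give the components of $H(\mathcal K)$ distinct numbers in $[0,1]$, with 0 for the component of $a$ and 1 for that of $b$. Translate the component numbered $x$ by $xt\mathbf e$.

Shorts are unchanged, and each long is unchanged or tends to infinity with $t$. Also $|ab|=t+O(1)$ and $|cd|\le t+O(1)$. Since $B>1$, a large $t$ gives a countermodel.

*Case B: $a$ and $b$ lie in one component of $H(\mathcal K)$.* Exchanging $c$ and $d$ if necessary, assume that this component does not contain $d$. Exchanging $a$ and $b$ if necessary, assume that $bc$ is not connected in $H(\mathcal K')$.

Divide the symbols into three parts:

- $Y$, the component of $d$ in $H(\mathcal K)$;
- $Z$, the component of $b$ in $H(\mathcal K')$;
- $U$, the remaining symbols.

The parts are disjoint, each is a union of components of $H(\mathcal K')$, and $a,c\in U$.

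Take $\Delta,g,h$ from Lemma 4 applied to $\mathcal K'$. For small $\tau>0$ define

$$\Gamma(v)=\begin{cases}\tau\Delta(v)&v\in U,\\ \mathbf f+\tau(\Delta(v)-\Delta(b)+\Delta(a))&v\in Z,\\ B\mathbf e+\tau(\Delta(v)-\Delta(d)+\Delta(c))&v\in Y.\end{cases}$$

Under $\Gamma$ we have $|ab|=1$ and $|cd|=B$ exactly, so the conclusion is false. We check that each constraint $a'b'\ll c'd'$ of $\mathcal K$ holds for small $\tau$.

Suppose first that the constraint is in $\mathcal K'$. Its short then lies within one part. If its long also lies within one part, both lengths are $\tau$ times their lengths under $\Delta$, so the constraint holds. Otherwise the short tends to 0 with $\tau$, and the long has a positive limit.

Now suppose that it is not in $\mathcal K'$. Its long is connected in $H(\mathcal K)+cd$ but not in $H(\mathcal K)$, so we may take $d'\in Y$ and $c'\notin Y$. The limit of $|c'd'|$ is $B$ if $c'\in U$, and is $\|B\mathbf e-\mathbf f\|=\sqrt{B^2+B+1}>B$ if $c'\in Z$.

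The short is an edge of $H(\mathcal K)$, so it cannot join $Y$ to another part. Its length therefore tends to 0, unless it joins $U$ to $Z$, in which case it tends to 1.

These limits settle every case except $a',c'\in U$, $b'\in Z$, $d'\in Y$. There, expanding both norms to first order gives

$$|c'd'|-B|a'b'|=\tau\Big[\big(g(d')-g(d)\big)+\big(g(c)-g(c')\big)+B\big(h(b)-h(b')\big)+B\big(h(a')-h(a)\big)\Big]+O(\tau^2).$$

By Lemma 4 the four differences are non-negative, and they all vanish only if $(a',b',c',d')=(a,b,c,d)$. That would put the conclusion in $\mathcal K$. So the bracket is positive, and the constraint holds for small $\tau$. □

Part (a) of Theorem 1 follows from Lemmas 5 and 3. Part (b) follows from Lemma 1 if infer stops in step 1, is immediate for step 2, and follows from Lemma 2 for step 4.

For part (c), note that $\beta(n)=\lfloor(n-2)^2/4\rfloor+n-2$. Hence, for $n\ge4$, the inequality $B\ge\beta(n)$ implies both $B\ge n-1$ and $\lambda\le1$. Finally, a planar countermodel is also a countermodel in $\mathbb R^m$. □

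### Proof of Theorem 3

A graph is a *unit ball graph* in $\mathbb R^m$ if its vertices can be placed so that edges have length at most 1 and non-edges have length greater than 1. By shrinking slightly, we may then assume that edges have length less than 1 and non-edges have length greater than $1+\eta$, for some $\eta>0$.

For each fixed $m\ge2$, recognizing these graphs is $\exists\mathbb R$-complete. This is due to Kang and Müller (2012), who state the result as NP-hardness and prove it by reduction from an $\exists\mathbb R$-complete problem. See also Schaefer, Cardinal, and Miltzow (2024).

**Lemma 6:** Let $G$ be a graph on $N$ vertices, let $B\ge2$ be an integer, and let $n\ge2\sqrt B+N+7$. In time polynomial in $n$ one can construct an inference on exactly $n$ symbols which, for every $m$, has a countermodel in $\mathbb R^m$ if and only if $G$ is a unit ball graph in $\mathbb R^m$.

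**Proof:** Let $k=\lceil\sqrt B\rceil$. Write $B-1=k_1+\dots+k_q$ with $q\le k$ and integers $1\le k_j\le k$. Let $p=n-N-q-5$. Since $2\sqrt B+2>2k$, we have $p\ge k$.

The $n$ symbols are $a,c,d$, the vertices of $G$, and two chains $r_0,\dots,r_p$ and $t_0,\dots,t_q$. The premises are

$$\begin{aligned}r_{i-1}r_i&\ll cd&&(1\le i\le p),\\ t_{j-1}t_j&\ll r_0r_{k_j}&&(1\le j\le q),\\ vw&\ll cd&&(vw\text{ an edge of }G),\\ at_0&\ll vw&&(vw\text{ a non-edge of }G).\end{aligned}$$

The conclusion is $at_q\ll cd$.

Suppose there is a countermodel. Since $cd$ is a long, we may scale so that $|cd|=B$. Each step of the $r$-chain is then shorter than 1. Hence $|t_{j-1}t_j|<k_j/B$, and so $|t_0t_q|<(B-1)/B$. The conclusion fails, so $|at_q|\ge1$, and therefore $|at_0|>1/B$. The last two groups of premises now show that edges are shorter than 1 and non-edges are longer than 1.

Conversely, place $G$ with edges shorter than 1 and non-edges longer than $1+\eta$. Let $|cd|=B$. For $0<\theta<1$, lay the $r$-chain along a line with steps $\theta$. Lay $a,t_0,\dots,t_q$ in order along a line, with $|at_0|=(1+\eta)/B$ and $|t_{j-1}t_j|=\theta^2k_j/B$. All premises hold. Also

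$$B|at_q|=1+\eta+\theta^2(B-1),$$

which is at least $B$ when $\theta$ is close to 1. □

We now prove Theorem 3. After squaring, the existence of a countermodel is an existential sentence over the reals, so the problem is in $\forall\mathbb R$.

For hardness, given $G$, choose a large $n$, polynomial in $N$, with $n^\epsilon\ge N+7$. The hypothesis on $B$ gives

$$2\sqrt{B(n)}\le\sqrt{n^2-4n^{1+\epsilon}}\le n-2n^\epsilon.$$

So Lemma 6 applies, and its inference is valid exactly when $G$ is not a unit ball graph. □

For Corollary 1, apply Lemma 6 to the star with six leaves, for which $N=7$. It is a unit ball graph in $\mathbb R^3$, with the leaves at the vertices of a regular octahedron. It is not one in the plane, where two of the leaves would subtend an angle of at most $60^\circ$ at the center and so be at distance at most 1. □

### Proof of Theorem 4

An instance of *betweenness* is a set of triples $(i,j,k)$ of distinct elements of $\{1,\dots,N\}$, where $N\ge3$. It is solvable if some linear order puts $j$ between $i$ and $k$ for every triple. Deciding this is NP-complete (Opatrny, 1979).

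We use chains of closely spaced points as curves that cannot cross. This device is familiar from lower bounds for metric embeddings (Matoušek and Sidiropoulos, 2010).

**Lemma 7:** Given a betweenness instance and an integer $p\ge1$, one can construct, in time polynomial in $N$ and $p$, a set of at most $5N^2p$ symbols and two non-empty sets of pairs, called *links* and *demands*, such that:

i. If the instance is solvable, some planar placement gives all links length at most $N/p$ and all demands length at least 1.

ii. If some planar placement gives all links length less than 1 and all demands length at least 1, then the instance is solvable.

**Proof:** A *cord* between two symbols is a path of $p$ links whose interior symbols are new. Begin with symbols $l,r$ and $l_i,o_i,r_i$ for $0\le i\le N$. Add the following cords.

- A cord from $l$ to each $l_i$. Their union is $L$.
- A cord from $r$ to each $r_i$. Their union is $R$.
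- For each $i$, a cord $P_i^-$ from $o_i$ to $l_i$ and a cord $P_i^+$ from $o_i$ to $r_i$. Their union is $P_i$.
- A cord $Q_{ij}=Q_{ji}$ between $o_i$ and $o_j$, for $1\le i<j\le N$.

There are $4(N+1)+\binom N2$ cords, each with at most $2p$ symbols. The total is at most $5N^2p$.

To keep two sets *apart* is to make a demand of every pair with one symbol in each. We keep apart:

- $L$ and $R$;
- $P_i$ and $P_j$, for $i\ne j$;
- each $P_i^-$ and $R$, and each $P_i^+$ and $L$;
- each $Q_{ij}$ and $L\cup R\cup P_0$;
- $Q_{ij}$ and $P_k$, and also $Q_{jk}$ and $P_i$, for each triple $(i,j,k)$.

For (i), let $y_i\in\{1,\dots,N\}$ be the rank of $i$ in a solution, and let $y_0=0$. Put $l_i,o_i,r_i$ at $(-1,y_i),(0,y_i),(1,y_i)$, and put $l,r$ at $(-1,0),(1,0)$. Space each cord evenly along a straight segment. These segments have length at most $N$, and sets kept apart are at distance at least 1.

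For (ii), draw every link as a segment, and identify each cord with its drawing. Every point of a link is at distance less than $1/2$ from one of its ends. Hence sets kept apart have disjoint drawings. In particular, $o_i\notin L\cup R$.

From $o_i$, follow $P_i^-$ until it first meets $L$, and follow $P_i^+$ until it first meets $R$. Let $W_i$ be the set traced out, without the two final points. It is connected, contains $o_i$, lies in $P_i$, and misses $L\cup R$. Together with the two final points it contains a simple polygonal arc $J_i$ from $L$ to $R$, whose interior lies in $W_i$. The arcs $J_0,\dots,J_N$ are disjoint.

Since $L$ and $R$ are disjoint connected polygonal sets, they contain disjoint polygonal trees joining the respective ends of these arcs. The trees and arcs form a plane graph. Contracting the two trees leaves two vertices joined by $N+1$ parallel edges, which occur in a cyclic order. Cut this order at $J_0$ to obtain a linear order on $\{1,\dots,N\}$.

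Suppose that $k$ lies between $i$ and $j$ in this order. The simple closed curve formed by $J_0$, $J_k$ and a path in each tree then separates the interior of $J_i$ from that of $J_j$. The connected set $W_i\cup Q_{ij}\cup W_j$ contains both interiors, so it meets this curve. It misses $L\cup R\cup P_0$, and $W_i\cup W_j$ misses $P_k$. Therefore $Q_{ij}$ meets $P_k$.

For a triple $(i,j,k)$ of the instance, it follows that $k$ is not between $i$ and $j$. Likewise $i$ is not between $j$ and $k$. So $j$ is between $i$ and $k$, and the order is a solution. □

We now prove Theorem 4. Given a betweenness instance, choose a large $n$, polynomial in $N$, with $n^\epsilon\ge320N^3$. Let $B=B(n)$. Apply Lemma 7 with

$$p=\lfloor n/(10N^2)\rfloor\ge n/(20N^2).$$

This uses at most $n/2$ symbols. Add symbols $c,d,t_0,\dots,t_q$ to bring the total to $n$, so that $n/4\le q<n$.

The premises are $uv\ll cd$ for every link $uv$, and $t_{j-1}t_j\ll uv$ for every $j$ and every demand $uv$. The conclusion is $t_0t_q\ll cd$.

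Suppose the instance is unsolvable. Scale any planar model so that $|cd|=B$. All links are then shorter than 1, so by (ii) some demand is shorter than 1. Every step of the $t$-chain is therefore shorter than $1/B$, and

$$B|t_0t_q|<q<n\le B=|cd|.$$

The inference is valid and must be accepted.

Suppose the instance is solvable. Scale the placement in (i) by $p/(2N)$, so that links have length at most $1/2$ and demands have length at least $p/(2N)$. Let $|cd|=B$, and lay the $t$-chain along a line with steps $p/(4NB)$. This is a model, and in it

$$B|t_0t_q|=\frac{pq}{4N}\ge\frac{n^2}{320N^3}\ge n^{2-\epsilon}=\frac{n^{2-\epsilon}}{B}\,|cd|.$$

A procedure with loss $n^{2-\epsilon}/B$ must reject. Such a procedure therefore decides betweenness. □

### Proof of Theorem 5

Once the order of the symbols on the line has been guessed, the conditions on a countermodel are linear inequalities with rational coefficients. They are homogeneous, so each strict inequality may be given a slack of 1. Linear programming then shows that the problem is in coNP.

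For hardness we use graph 3-colorability, which is NP-complete (Garey and Johnson, 1979). The symbols are $a,b,c,d,z$ and the vertices of $G$. The conclusion is $ab\ll cd$, and the premises are:

1. $ac\ll ab$.
2. $cb\ll cd$.
3. $ab\ll ad$.
4. $zb\ll bd$.
5. $av\ll cd$, for every vertex $v$.
6. $az\ll vw$, for every edge $vw$.

Suppose there is a countermodel on the line, and identify symbols with their coordinates. By (1), $a\ne b$. After a similarity we may take $a=0$ and $b=1$. Failure of the conclusion then says that $|cd|\le B$.

- By (1), $|c|<1/B\le1/3$.
- By (2), $|1-c|<1$, so $c>0$.
- By (3), $|d|>B\ge|d-c|$. Since $c>0$, this forces $d>0$. Thus $B<d\le B+c$.
- By (4), $B(1-z)<d-1\le B+c-1$. Thus $Bz>1-c>2/3$.

By (5), all vertices lie in $(-1,1)$. By (6), adjacent vertices are more than $2/3$ apart. Cutting $(-1,1)$ into three equal intervals gives a 3-coloring.

Conversely, suppose $G$ is 3-colorable. Let $\eta=1/(2B)$ and put

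$$a=0,\quad b=1,\quad c=\eta,\quad d=B+\eta,\quad z=(1-\eta/2)/B.$$

Put the three color classes at $0$ and $\pm(1-\eta/4)$. The six groups of premises follow, in order, from

$$\tfrac12<1,\qquad B(1-\eta)<B,\qquad B<B+\eta,$$

$$B-1+\tfrac\eta2<B-1+\eta,\qquad B\left(1-\tfrac\eta4\right)<B,\qquad 1-\tfrac\eta2<1-\tfrac\eta4.$$

Since $B|ab|=B=|cd|$, this is a countermodel. □

### Proof of Theorem 6

Membership in $\exists\mathbb R$ follows by squaring. For hardness, let $G$ be a graph with at least one edge, and add symbols $a,b,c,d,x,y$. Impose $vw\ll cd$ for each edge and $xy\ll vw$ for each non-edge. Negate the two constraints $ab\ll cd$ and $xy\ll ab$.

In any solution, an edge has $|vw|<|cd|/B\le|ab|$, so $|ab|>0$. A non-edge has $|vw|>B|xy|\ge|ab|$. Scaling to $|ab|=1$ shows that $G$ is a unit ball graph in $\mathbb R^m$.

Conversely, place a unit ball graph with edges shorter than 1 and non-edges longer than 1. Taking $|cd|=B$, $|ab|=1$ and $|xy|=1/B$ gives a solution. □
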